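\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\al}[1]{\mbox{\footnotesize\sf #1}}
\DeclareMathOperator{\nor}{nor}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cl}{cl}

\title{Near-Optimal Dimension-Free Sample Complexity of Strong\\
Approximate Minimizers of Order Two and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of independent samples needed to find a strong $\epsilon$-approximate
minimizer of fixed order $q\geq 2$ of a nonconvex expectation is determined up
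to logarithmic factors, in the worst case over all dimensions. The sampled
functions are assumed to have Lipschitz derivatives up to order $q$, whose
averages converge at the Monte Carlo rate in operator norm, and the initial
optimality gap is assumed bounded. A trust-region algorithm is shown to need
$\calO(\epsilon^{-3q})$ samples. The main result is that every algorithm needs
$\epsilon^{-3q}/\log^{\calO(1)}(1/\epsilon)$ samples, even if it is given each
sampled function in its entirety and has unlimited computing power. For $q=2$
the gradient tolerance is $\epsilon_1=\epsilon^2$, so that the familiar rate
$\epsilon_1^{-3}$ for second-order points is a statistical limit, whose
exponent cannot be lowered by reusing data. The hard problems have dimension
exponential in a power of $1/\epsilon$.
\end{abstract}

\section{Paying for accuracy with samples}

Complexity results for inexact optimization methods usually count evaluations,
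and leave aside the price of making each of them accurate enough. For instance,
the trust-region algorithm of Cartis, Gould and Toint \cite{CGTda} finds a
strong $\epsilon$-approximate minimizer of order $q$ in
$\calO(\epsilon^{-(q+1)})$ evaluations, provided it may prescribe their
accuracy. One of the settings that motivate this work is that of an objective
\begin{equation}\label{problem}
f(x)=\E_\xi F(x,\xi),\qquad x\in\R^n,
\end{equation}
for which accuracy is obtained by sampling (see also \cite{BGMT}). In the worst
case, that algorithm asks for gradients with error of order $\epsilon^q$. Each
of them costs $\epsilon^{-2q}$ samples, and fresh sampling at every iteration
brings the total to $\epsilon^{-(3q+1)}$ for the gradients alone. But samples
need not be thrown away. One may pass over them many times, or minimize their
average globally, and hope that little more than $\epsilon^{-2q}$ of them will
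serve for the whole run. How much \emph{data} is really needed?

We show that the dimension-free answer is $\epsilon^{-3q}$, up to logarithmic
factors, for every fixed $q\geq2$. This holds for smooth sampled functions whose
derivatives can be estimated at the Monte Carlo rate, under the assumptions and
tolerances of Section~\ref{s-model}. The upper bound is a short adaptation of
known variance-reduction techniques \cite{SARAH,SPIDER}. The contribution is
the lower bound, which applies to \emph{any rule that maps the sampled
functions to a point}.

To our knowledge this is new even for $q=2$, that is for points with
$\|\nabla f\|\leq\epsilon_1$ and $\nabla^2f\succeq-\sqrt{\epsilon_1}I$. The
closest results are the $\epsilon_1^{-3}$ lower bounds of Arjevani et al.\
\cite{Arj23,Arj20}, which build on \cite{CDHS}. Like the recent bounds for
biased derivatives \cite{SB} and finite sums \cite{Wu,Zhou}, they count calls
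to a \emph{local} oracle. They rest on hiding parts of the objective in regions
that have not been visited, and do not constrain a method which can inspect a
sample everywhere. The distinction between oracle calls and samples was studied
by Foster et al.\ \cite{Foster}, who showed that about $\epsilon_1^{-2}$
samples are necessary and sufficient for convex problems. We know of no earlier
lower bound with a larger exponent for smooth nonconvex problems when access to
the samples is unrestricted.

The statistical part of our proof adapts the fingerprinting method
\cite{BUV,DSSUV}, in which an accurate estimate of a high-dimensional mean
betrays the samples that produced it. Using this repeatedly to disable samples
is an idea from adaptive data analysis \cite{HU,SU}, and related memorization
effects are known in convex optimization \cite{AKL,Attias}. Two difficulties are
specific to our problem. There is no interacting adversary who could keep
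secrets from the algorithm, and the entire process must be carried by one smooth
function, none of whose other points may be an approximate local minimizer.

\section{Strong minimizers and the sampling model}\label{s-model}

We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of
multilinear maps, and $T_{f,j}(x,s)=\sum_{i=0}^j\nabla^if(x)[s]^i/i!$ for the
Taylor polynomial. Following \cite{CGTstrong,CGTda}, $x$ is a \emph{strong
approximate minimizer of order $q$} if there are radii $\delta_j\in(0,1]$ such
that
\begin{equation}\label{strong}
\phi_{f,j}^{\delta_j}(x)\eqdef f(x)-\min_{\|s\|\leq\delta_j}T_{f,j}(x,s)
\leq\epsilon_j\frac{\delta_j^j}{j!}\qquad(j=1,\ldots,q).
\end{equation}
Whatever the radii, the conditions for $j=1,2$ imply that
\begin{equation}\label{sosp}
\|\nabla f(x)\|\leq\epsilon_1\quad\mbox{and}\quad\nabla^2f(x)\succeq-\epsilon_2I.
\end{equation}
Throughout, $q\geq2$ is fixed and the tolerances are
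\begin{equation}\label{tol}
(\epsilon_1,\epsilon_2)=(\epsilon^2,\epsilon)\ \mbox{ if } q=2,
\qquad
\epsilon_1=\cdots=\epsilon_q=\epsilon\ \mbox{ if } q\geq3.
\end{equation}
We consider problems (\ref{problem}) that satisfy the following assumptions, in
which all constants are normalized to one.
\begin{description}
\item[AS.1] For every $\xi$, the function $F(\cdot,\xi)$ is $q$ times
differentiable and its derivatives of orders $1,\ldots,q$ are Lipschitz
continuous with constant one.
\item[AS.2] $f(0)-\inf f\leq1$.
\item[AS.3] For all $x$, all $m\geq1$, all $j\in\{0,\ldots,q\}$ and independent
samples $\xi_1,\ldots,\xi_m$,
\[
\E\,\Big\|\frac1m\sum_{l=1}^m\nabla^jF(x,\xi_l)-\nabla^jf(x)\Big\|^2\leq\frac1m.
\]
\end{description}
AS.3 is the sampling form of dynamic accuracy: an error $\zeta$ at a given point
costs $\zeta^{-2}$ samples. It holds, for example, when the variances are at
most one in the Frobenius norm. It also ensures that our lower bound is not
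caused by the difficulty of estimating a large matrix or tensor.

An \emph{estimator} with $m$ samples is a measurable, possibly randomized, map
from the $m$ functions $F(\cdot,\xi_1),\ldots,F(\cdot,\xi_m)$ to a point of
$\R^n$. The \emph{sample complexity} $m_q(\epsilon)$ is the least $m$ such that,
for every $n$, some estimator with $m$ samples achieves (\ref{strong}) with
probability at least $2/3$ on every problem satisfying AS.1--AS.3. The estimator
need not report the radii.

\section{The \al{TR$q$VR} algorithm and its complexity}

Our algorithm has a fixed radius, and updates its gradient by the recursive
estimator of \cite{SARAH,SPIDER} (the suffix \al{VR} stands for variance
reduction). Every average below is taken over fresh samples.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
{\bf Algorithm 3.1: Trust Region with Variance Reduction (\al{TR$q$VR})}
\begin{description}
\item[Step 0: Initialization.] Set $x_0=0$, $k=0$,
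$\Delta=\epsilon/(5\cdot2^qq!)$, $A=2\cdot10^4q^2$ and
$K=\lceil100\Delta^{-(q+1)}\rceil$.
\item[Step 1: Gradient.] If $k$ is a multiple of $\lceil1/\Delta\rceil$, let
$D_{k,1}$ be the average of $\nabla F(x_k,\xi)$ over $\lceil
A\Delta^{-2q}\rceil$ samples. Otherwise, let it be $D_{k-1,1}$ plus the average
of $\nabla F(x_k,\xi)-\nabla F(x_{k-1},\xi)$ over $\lceil
A\Delta^{-(2q-1)}\rceil$ samples.
\item[Step 2: Higher derivatives.] For $j=2,\ldots,q$, let $D_{k,j}$ be the
average of $\nabla^jF(x_k,\xi)$ over $\lceil A\Delta^{-2(q+1-j)}\rceil$ samples.
\item[Step 3: Step computation.] With $\overline
T_k(s)=\sum_{j=1}^qD_{k,j}[s]^j/j!$, let $s_k$ be a global minimizer of
$\overline T_k(s)+\Delta^{q-1}\|s\|^2$ on $\|s\|\leq\Delta$. Set
$x_{k+1}=x_k+s_k$ and increment $k$. If $k<K$, go to Step~1.
\item[Step 4: Output.] Return one of $x_1,\ldots,x_K$, chosen uniformly at random.
\end{description}}}
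\end{center}

\begin{theorem}\label{upper}
Suppose that AS.1--AS.3 hold and $\epsilon\in(0,1]$. The \al{TR$q$VR} algorithm
uses $\calO(\epsilon^{-3q})$ samples, with a constant depending only on $q$. With
probability at least $4/5$, its output satisfies $\|\nabla f(x)\|\leq\epsilon^q$
and (\ref{strong}) with $\delta_j=\Delta/2$ and the tolerances (\ref{tol}).
\end{theorem}

\begin{proof}
Each of the two cases of Step~1 uses $\calO(\Delta^{-3q})$ samples in total, and
Step~2 uses $\calO(\Delta^{-(3q-1)})$. Let
$e_k=\sum_{j=1}^q\Delta^j\|D_{k,j}-\nabla^jf(x_k)\|$. Between restarts, the
gradient error is a martingale with at most $1/\Delta$ increments, each of
variance at most $\Delta^{2q+1}/A$ by AS.1. Together with AS.3 this gives
$\E\|D_{k,j}-\nabla^jf(x_k)\|^2\leq2\Delta^{2(q+1-j)}/A$ for all $j$, and hence
$\E e_k\leq\Delta^{q+1}/100$. By Taylor's theorem,
\begin{equation}\label{model}
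|f(x_k+s)-f(x_k)-\overline T_k(s)|\leq e_k+\tfrac16\|s\|^{q+1}
\qquad(\|s\|\leq\Delta).
\end{equation}
Since $\overline T_k(s_k)\leq-\Delta^{q-1}\|s_k\|^2$, we obtain
$f(x_{k+1})\leq f(x_k)+e_k-\frac12\Delta^{q-1}\|s_k\|^2$. Summing and using AS.2,
we find that $\E\|s_k\|^2\leq\Delta^2/25$ when $k$ is uniform in
$\{0,\ldots,K-1\}$. By Markov's inequality, $\|s_k\|\leq\Delta/2$ and
$e_k\leq\Delta^{q+1}$ hold together with probability at least $0.83$.

Suppose they do, and let $x=x_{k+1}$ and $\delta=\Delta/2$. The step $s_k$ is
interior, so the gradient of the model vanishes there, and
\[
\|\nabla f(x)\|\leq\Delta^q/q!+e_k/\Delta+2\Delta^{q-1}\|s_k\|\leq3\Delta^q\leq\epsilon^q.
\]
This settles $j=1$. If $\|s\|\leq\delta$, then $s_k+s$ is feasible in Step~3, so
$\overline T_k(s_k+s)\geq\overline T_k(s_k)-\Delta^{q+1}$, and (\ref{model})
gives $f(x+s)\geq f(x)-4\Delta^{q+1}$. Therefore
$\phi_{f,j}^\delta(x)\leq4\Delta^{q+1}+\delta^{j+1}\leq5\cdot2^j\Delta\delta^j
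\leq\epsilon\delta^j/j!$ for all $j\leq q$.
\end{proof}

\section{A lower bound for all estimators}\label{s-lower}

We first describe a tree of depth $N$ in which a step downwards uses up, on
average, about $N^2$ samples. We then build a function whose approximate
second-order points all designate leaves of this tree. Each step lowers this
function by about $1/N$, and its slope is about $1/N$ as well. Since $1/N$ will
be close to $\epsilon^q$, the bound $N^3$ is the one we want.

The construction depends on a small parameter $r>0$. We set
\[
L=\log(1/r),\quad J=\lfloor q\log_2(1/r)\rfloor,\quad N=2^J,\quad
\nu=\frac1{1000N},\quad d=\lceil r^{-\gamma}\rceil,
\]
where $\gamma$ is a large constant depending on $q$. We always assume that $r$
is small enough in terms of $q$ and $\gamma$. A quantity is \emph{moderate} if
it is at most $L^C$ for some $C=C(q,\gamma)$. It is \emph{polynomial} if it is at
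most $r^{-C}$ for some $C=C(q)$ \emph{independent of} $\gamma$. Moderate
quantities are at most $1/r$, and thus polynomial. Only finitely many polynomial
bounds occur below, and $\gamma$ is chosen so that each of them is at most
$r\sqrt d$. A smooth map is \emph{regular} if its derivatives of orders
$1,\ldots,q+1$ have a moderate bound on the whole space.

\subsection{A tree on which samples are used up}

Let $\mathcal C$ be a $\frac12$-net of the unit sphere of $\R^d$ with at most
$5^d$ points, and let $\mathcal T=(\frac1{16}+\nu\mathbb Z)\cap[\frac1{16},2]$.
Consider the rooted tree of depth $N$ in which each non-leaf node $a$ has one
\emph{ordinary} child $a(c,t)$ for each $(c,t)\in\mathcal C\times\mathcal T$, and
one \emph{idle} child $a*$. We write $b\preceq a$ if $b$ is a non-root node on
the path from the root to $a$, including $a$ itself.

The unknown is a family $u=(u_a)$ of vectors of $\R^d$ with $\|u_a\|\leq2$,
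indexed by the non-leaf nodes. A sample is a family $\xi=(z_a)$ with
\[
z_a=u_a+Nw_a,\qquad w_a\sim\mathcal N(0,I/d)\ \mbox{ independent}.
\]
Each non-root node $b$ has a true score $\theta_b^*$ and a sample score
$\theta_b(\xi)$, given by
\[
\begin{array}{lll}
\theta_b^*=(\ip{u_a}{c}-t)/\nu,&\theta_b(\xi)=(\ip{z_a}{c}-t)/\nu&\mbox{ if } b=a(c,t),\\[1ex]
\theta_b^*=64\|u_a\|^2,&\theta_b(\xi)=64(\|z_a\|^2-N^2)&\mbox{ if } b=a*.
\end{array}
\]
The mean square of $\theta_b(\xi)-\theta_b^*$ is $N^2/(\nu^2d)$ in the first case
and at most $64^2(16N^2+2N^4)/d$ in the second. Thus
\begin{equation}\label{score}
d\;\E\,(\theta_b(\xi)-\theta_b^*)^2\ \mbox{ is polynomial.}
\end{equation}
A node $a$ is \emph{admissible} if $(\theta_b^*)^2<2$ for all $b\preceq a$, and
\emph{visible} to $\xi$ if $\theta_b(\xi)^2<3$ for all $b\preceq a$. The
\emph{visible part} of $\xi$ consists of the $z_a$ at its visible non-leaf nodes.
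A fixed admissible node is visible to almost all samples. However, the samples
used to \emph{find} an admissible child have atypical scores there, and so lose
sight of its subtree.

\begin{lemma}\label{tree}
Let the $u_a$ be independent, each with law $\mathcal N(0,I/d)$ conditioned on
$\|u_a\|\leq2$. Any rule that selects a leaf from the visible parts of
$m\leq N^3/12800$ samples selects an admissible leaf with probability less
than $1/3$.
\end{lemma}

\begin{proof}
Write $z_a^l=u_a+Nw_a^l$ for the $l$-th sample, and let $I_a$ be the set of $l$
to which $a$ is visible. This set is determined by the visible data at the proper
ancestors of $a$. Revealing the data level by level, we see that their likelihood
is proportional to $\prod_a\prod_{l\in I_a}\exp(-d\|z_a^l-u_a\|^2/(2N^2))$. Hence
the posterior law of $u_a$ is $\mathcal N(\mu_a,s_a^2I)$ conditioned on the ball
of radius two, where
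\[
\mu_a=\frac1{|I_a|+N^2}\sum_{l\in I_a}z_a^l,\qquad
s_a^2=\frac{N^2}{d(|I_a|+N^2)}\leq\frac1d.
\]
By the Brascamp--Lieb inequality \cite{BL}, a law $\mathcal N(\mu,s^2I)$
conditioned on a convex set has covariance at most $s^2I$. The Jacobian of its
mean with respect to $\mu$ is the covariance divided by $s^2$, and thus lies
between $0$ and $I$. By rotational symmetry, the posterior mean of $u_a$ is
therefore $\widehat u_a=\eta_a\mu_a$ with $\eta_a\in[0,1]$.

Let $a_0,\ldots,a_N$ be the selected path, and call step $i$ ordinary if
$a_{i+1}=a_i(c_i,t_i)$. The path is a function of the data and of independent
randomness. By Chebyshev's inequality for the posterior law, outside an event
of probability at most $N/(d\nu^2)$ we have
$|\ip{u_{a_i}-\widehat u_{a_i}}{c_i}|\leq\nu$ at all ordinary steps. Suppose that
this holds and that the leaf is admissible. At an ordinary step, let
$\rho_i=\ip{u_{a_i}}{c_i}\geq\frac1{16}-2\nu$. Then
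$\ip{\mu_{a_i}}{c_i}\geq\rho_i-\nu>0$, and so
\[
N\sum_{l\in I_{a_i}}\ip{w_{a_i}^l}{c_i}
\geq(|I_{a_i}|+N^2)(\rho_i-\nu)-|I_{a_i}|\rho_i
\geq N^2(\tfrac1{16}-3\nu)-m\nu.
\]
If $l\in I_{a_{i+1}}$, both $\ip{z_{a_i}^l}{c_i}$ and $\rho_i$ are within $2\nu$
of $t_i$, whence $N\ip{w_{a_i}^l}{c_i}\leq4\nu$. As $m\nu\leq N^2/1000$, the
disjoint sets $B_i=I_{a_i}\setminus I_{a_{i+1}}$ satisfy
\begin{equation}\label{burn}
\sum_{i\ {\rm ordinary}}\ \sum_{l\in B_i}\ip{w_{a_i}^l}{c_i}\geq\frac{sN}{20},
\end{equation}
where $s$ is the number of ordinary steps.

We conclude with two union bounds. There are at most $e^{2ds}$ leaves with $s$
ordinary steps, because $2^N(5^d|\mathcal T|)^s\leq e^{2ds}$ for $s\geq1$. An
admissible idle step from $a$ requires $\|u_a\|\leq\frac16$, which has probability
at most $\frac43(e/36)^{d/2}\leq e^{-d}$. Hence an admissible leaf with
$s\leq N/4$ exists with probability at most
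$\sum_{s\leq N/4}e^{2ds-d(N-s)}\leq Ne^{-dN/4}$. Next fix a leaf with $s>N/4$
and fix disjoint sets $B_i\subseteq\{1,\ldots,m\}$, for which there are at most
$(N+1)^m\leq e^d$ choices. The left side of (\ref{burn}) is then a centered
Gaussian of variance at most $m/d$, so (\ref{burn}) has probability at most
$\exp(-ds^2N^2/(800m))\leq e^{-4ds}$. The sum over all these choices is at most
$Ne^{-d}$. The three exceptional probabilities add up to less than $1/3$.
\end{proof}

\subsection{Rounding a vector with bounded derivatives}

To move from $a$ to a child, an estimate of $u_a$ must be rounded to a discrete
label. Direct rounding has derivatives that grow like powers of $d$. We avoid
this by first squaring the estimate $\calO(L)$ times. Squaring expands small
distances on the unit sphere, so that its inverse is a contraction.

Fix a smooth nondecreasing $S:\R\to[0,1]$ with $S=0$ on $(-\infty,0]$ and $S=1$ on
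$[1,\infty)$, and put $\widehat S(\tau)=1-S(\tau-1)$. Define
\[
\Lambda(y)=\frac{(y,1)}{\sqrt{1+\|y\|^2}},\qquad
\nor(Y)=S(8\|Y\|^2-1)\frac Y{\|Y\|},\qquad
h(X)=\sqrt{1+\|X\|^2}-1,
\]
with $\nor(0)=0$. Their derivatives of each positive order are bounded
independently of the dimension, and $\Lambda$ and $h$ are 1-Lipschitz.

Consider variables $y\in\R^d$, $Y_0\in\R^{d+1}$ and $Y_1,\ldots,Y_k$, where $Y_j$
is a symmetric matrix acting on the space of $Y_{j-1}$. Each $Y_j$ is treated as
a vector, with the Frobenius norm. For a small absolute constant
$\kappa\leq10^{-4}$, set
\[
\varphi_0=\Lambda(y),\quad\varphi_j=\nor(Y_{j-1})\nor(Y_{j-1})^T,\quad
\tau_0=\frac{(\|Y_0\|^2-1)^2}{\kappa^2}-1,\quad
\tau_j=\frac{\|Y_j-\varphi_j\|^2}{\kappa^2}-1
\]
for $1\leq j\leq k$. Note that no $\tau_j$ depends on $y$.

\begin{lemma}\label{decoder}
On the open set where $\tau_0,\ldots,\tau_k<3$ there is a smooth map
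$\dec(Y_0,\ldots,Y_k)\in\R^{d+1}$ such that $\|\dec-\nor(Y_0)\|\leq12\kappa$ and
$\|\nabla^j\dec\|\leq C_j(3/4)^k$ for $j\geq1$, where $C_j$ depends only on $j$.
\end{lemma}

\begin{proof}
Let $v$ be a unit vector and $Y$ a symmetric matrix with $\|Y-vv^T\|\leq\frac14$.
The projector $\Pi(Y)$ onto the leading eigenvector of $Y$ is the Cauchy integral
of the resolvent over the circle of center $1$ and radius $\frac12$, on which the
resolvent has operator norm at most $4$. Thus $\Pi$ has derivatives bounded
independently of the dimension. The same holds for the eigenvector
$e_v(Y)=\Pi(Y)v/\|\Pi(Y)v\|$ on a ball of absolute radius about $vv^T$. At the
center, the derivative of $e_v$ is $X\mapsto(I-vv^T)Xv$, whose norm on symmetric
matrices is at most $1/\sqrt2$. We fix $\kappa$ so small that
$\|\nabla e_v\|\leq\frac34$ on the ball of radius $17\kappa$.

On the set considered, $|\,\|Y_j\|-1|<2\kappa$ for all $j$ by induction. Hence the
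$v_j=\nor(Y_j)$ are unit vectors, and $\|v_j-v_{j-1}v_{j-1}^T\|\leq4\kappa$. Put
$\widehat Y_k=Y_k$ and $\widehat Y_{j-1}=e_{v_{j-1}}(\widehat Y_j)$. If
$\|\widehat Y_j-v_{j-1}v_{j-1}^T\|\leq16\kappa$, which is true for $j=k$, then
$\|\widehat Y_{j-1}-v_{j-1}\|\leq12\kappa$, and the hypothesis follows for $j-1$.
So $\dec=\widehat Y_0$ is well defined and satisfies the first claim.

The $v_j$ serve only to choose signs, so that locally $\dec$ is a composition of
$k$ fixed maps $e_v$, applied to $Y_k$. Let $c_{j,i}$ be the norm of the $j$-th
derivative of the composition of the first $i$ of them. Then $c_{1,i}\leq(3/4)^i$.
For $j\geq2$ we have $c_{j,0}=0$, and the chain rule and induction on $j$ give
$c_{j,i+1}\leq\frac34c_{j,i}+C(3/4)^{2i}$ with $C$ depending only on $j$. Hence
$c_{j,i}\leq C_j(3/4)^i$.
\end{proof}

We round on one of several shifted grids, as in \cite{HM}. Let $p$ be least with
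$2^p\geq2(d+1)$, let $\mu=\kappa/\sqrt{d+1}$, and number the strings
$\mathbf s\in\{\pm1\}^p$ by $\iota(\mathbf s)=0,\ldots,2^p-1$. Grid $\mathbf s$
cuts each axis of $\R^{d+1}$ at the points of
$\mu(\mathbb Z+2^{-p}\iota(\mathbf s))$. Its open cells have diameter $\kappa$. Let
$\chi_{\mathbf s}:\R^{d+1}\to[0,1]$ be a product of smooth cutoffs, one per
coordinate, each equal to zero within $2^{-p-2}\mu$ of these points and to one
at distance at least $2^{-p-1}\mu$ from them. A given coordinate makes its factor
less than one for at most one $\mathbf s$. So the average of the
$\chi_{\mathbf s}$ is at least $\frac12$ everywhere.

For a cell $\Omega$ of grid $\mathbf s$, define
\[
\Psi_{\mathbf s}=\chi_{\mathbf s}(\dec)\prod_{j=0}^k\widehat S(\tau_j),\qquad
\Psi_\Omega=(\chi_{\mathbf s}\mathbf 1_\Omega)(\dec)\prod_{j=0}^k\widehat S(\tau_j),
\]
extended by zero. For a shorter string $\mathbf s$, let $\Psi_{\mathbf s}$ be the
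average over its extensions of length $p$. The derivatives of $\chi_{\mathbf s}$
up to order $q+1$ are bounded by a power of $d$. By Lemma~\ref{decoder}, we may
therefore fix $k=\calO(L)$ such that \emph{all the functions $\Psi$ are regular}.

Finally, we attach children to cells. Let $U_\Omega$ be the set of $v\in\R^d$
with $\|v\|\leq2$ and ${\rm dist}(\Lambda(v),\Omega)\leq17\kappa$. We retain only
the finitely many cells for which it is nonempty. The inverse of $\Lambda$ is
5-Lipschitz on the image of the ball of radius two, so $U_\Omega$ has diameter at
most $175\kappa\leq\frac1{40}$. Fix $v_\Omega\in U_\Omega$. If
$\|v_\Omega\|\leq\frac1{10}$, the only \emph{$\Omega$-child} of $a$ is $a*$.
Otherwise, fix $c\in\mathcal C$ within $\frac12$ of $v_\Omega/\|v_\Omega\|$; the
$\Omega$-children are then the $a(c,t)$ with $t\in\mathcal T$. If
$u_a\in U_\Omega$, we have $\|u_a\|\leq\frac18$ in the first case and
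$\ip{u_a}{c}\geq\frac7{80}-\frac1{40}=\frac1{16}$ in the second. Thus
\begin{equation}\label{child}
u_a\in U_\Omega\quad\Longrightarrow\quad
|\theta_b^*|\leq1\ \mbox{ for some $\Omega$-child $b$ of $a$.}
\end{equation}

\subsection{A minimum of smooth pieces}

The objective will be a smoothed minimum of many \emph{pieces}. Each acts as an
instruction in a program. It pulls one block of variables to a target, and once
this is done another piece is lower. Set
\[
M=\frac{4(k+p)+2}{\kappa^2},\qquad\sigma=C_\sigma M,\qquad
E_i=8\sigma\sum_{t=1}^i2^{\val(t)},
\]
where $\val(t)$ is the exponent of $2$ in $t$, and $C_\sigma\geq1$ is an absolute
constant fixed below. The numbers $M$, $\sigma$ and $E_N/N$ are moderate.

The variable $x$ consists of the blocks $y,Y_0,\ldots,Y_k$, of scalar blocks
$\beta_1,\ldots,\beta_p$, and of blocks $R_*$ and $R_{v,j}$ for
$0\leq j\leq v\leq J$. Each $R$-block has an orthonormal basis $(e_a)$ indexed by
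the nodes. Pieces also depend on an arbitrary vector of scores
$\theta=(\theta_b)$.

A \emph{test} is a function $\tau$ of $x$ or of $\theta$, together with a
\emph{price}. It \emph{passes} if $\tau\leq0$ and \emph{fails} if $\tau\geq1$. For
a block $X$ and a vector $v\neq0$, the test $[X=v]$ is $64\|X-v\|^2/\|v\|^2-1$.
There are three kinds of tests.
\begin{itemize}
\item The \emph{score tests} of a node $a$ form the list
$\calH(a)=\{\theta_b^2-1:b\preceq a\}$. Each has price $E_N+7\sigma$.
\item For a node $a$ of depth $i\geq1$ and $0\leq j\leq\val(i)$, the \emph{address
test} $(a,j)$ is $[R_{\val(i),j}=\sigma2^je_a]$, with price $20\sigma(j+1)2^j$.
Let $\calA({\rm root})$ be empty and, if $a^-$ is the ancestor of $a$ at depth
$i-2^j$, let
\[
\calA(a,j)=\{(a,j)\}\cup\calA(a^-),\qquad\calA(a)=\calA(a,\val(i)).
\]
\item All other tests are \emph{local}, and have price $7\sigma$.
\end{itemize}
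The list $\calA(a)$ names one ancestor for each nonzero binary digit of $i$, as in
a Fenwick tree \cite{Fen}, and digit number $t$ uses the block $R_{t,t}$. Storing
distant ancestors at large scales lets the objective fall by $E_N$ while all
slopes stay moderate.

Each piece has a level, a \emph{written block} $X$ with a target $\varphi$, and a
list of tests. In the table below, $a$ has depth $i$.
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
piece&level&$X\leftarrow\varphi$&tests\\
\hline
$\al{ADDR}(a,j)$&$-E_{i-1}-8\sigma2^j$&$R_{\val(i),j+1}\leftarrow\sigma2^{j+1}e_a$&$\calA(a,j),\ \calH(a)$\\
$\al{MAIN}(a)$&$-E_i$&$R_*\leftarrow\sigma e_a$&$\calA(a),\ \calH(a)$\\
\hline
$\al{SQ}(a,j)$&$-E_i-2\sigma-4j$&$Y_j\leftarrow\varphi_j$&$\tau_0,\ldots,\tau_{j-1}$\\
$\al{BIT}(a,\mathbf s)$&$-E_i-2\sigma-4(k+j)$&$\beta_j\leftarrow\mathbf s_j$&$\tau_0,\ldots,\tau_k,\ [\beta_t=\mathbf s_t]_{t<j},\ 4-8\Psi_{\mathbf s}$\\
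$\al{EXIT}(a,\Omega,b)$&$-E_i-4\sigma$&$R_{\val(i+1),0}\leftarrow\sigma e_b$&$\tau_0,\ldots,\tau_k,\ [\beta_t=\mathbf s_t]_{t\leq p},\ 4-8\Psi_\Omega$\\
\hline
\end{tabular}
\end{center}
In the first row, $i\geq1$ and $0\leq j<\val(i)$. We also write
$\al{ADDR}(a,\val(i))$ for $\al{MAIN}(a)$, which is consistent with the levels and
tests. The last three rows are the \emph{working pieces} of a non-leaf node $a$.
\emph{Besides the tests shown, they all carry $\calA(a)$, $\calH(a)$ and the local
test $[R_*=\sigma e_a]$.} For \al{SQ}, $0\leq j\leq k$. For \al{BIT}, $\mathbf s$
is a string of length $j\in\{1,\ldots,p\}$. For \al{EXIT}, $\Omega$ is a cell of
grid $\mathbf s$, the node $b$ is an $\Omega$-child of $a$, and the score tests
are $\calH(b)$ instead of $\calH(a)$.

For a piece $\alpha$, define
\[
B_\alpha(x)={\rm level}+h(X-\varphi)-h(X)+{\rm spring},\qquad
P_\alpha(x,\theta)=B_\alpha(x)+\sum_{\tau}{\rm price}(\tau)\,S(\tau),
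\]
where $\tau$ runs over its tests. The \emph{spring} is
$M\|\Lambda(y)-\nor(Y_0)\|^2$ for the \al{BIT} pieces and for $\al{SQ}(a,j)$ with
$j\geq1$, and is zero otherwise. Let $P_*=\min_\alpha P_\alpha$.

We record three consequences of the definitions. First, every $P_\alpha$ is regular
in $x$, uniformly in $\alpha$ and $\theta$. For address tests this holds because
the price divided by $\sigma2^j$ is moderate. Second, neither the tests, nor the
target, nor the spring of a piece depend on its written block. For \al{ADDR} and
\al{EXIT}, this is because digit $\val(i)$ of $i-2^j$ and digit $\val(i+1)$ of $i$
are zero. Third, $|h(X-\varphi)-h(X)|\leq\|\varphi\|$. In particular,
\begin{equation}\label{bases}
|B_{\al{MAIN}(a)}+E_i|\leq\sigma,\qquad
|B_{\al{ADDR}(a,j)}+E_{i-1}+8\sigma2^j|\leq2\sigma2^j,\qquad
B_\alpha\geq-E_i-5\sigma
\end{equation}
for all $j\leq\val(i)$ and every piece $\alpha$ of $a$.

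\begin{lemma}\label{fallback}
If a test of $\alpha$ fails at $(x,\theta)$, then
$P_\alpha(x,\theta)\geq P_*(x,\theta)+1$.
\end{lemma}

\begin{proof}
It suffices to find a piece $\alpha'$ whose tests are among the \emph{other}
tests of $\alpha$, and such that $B_{\alpha'}-B_\alpha$ is at most the price of
the failing test minus $\sigma$. By (\ref{bases}), we can take
$\alpha'=\al{MAIN}({\rm root})$ for a score test, and $\alpha'=\al{MAIN}(a)$ for a
local test of a working piece of $a$.

Suppose that the address test $(a,j)$ fails, where $a$ has depth $i$. Take
$\alpha'=\al{MAIN}(a^-)$, with $a^-$ the ancestor at depth $i-2^j$. Its tests are
among the other tests of $\alpha$, and $B_{\alpha'}\leq-E_{i-2^j}+\sigma$. If
$\alpha=\al{ADDR}(a,j)$, then $B_\alpha\geq-E_{i-1}-10\sigma2^j$, and
$E_{i-1}-E_{i-2^j}=4\sigma j2^j$.

Otherwise the test belongs to a list $\calA(a')$, where $\alpha$ is either a
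working piece of $a'$, or $\al{ADDR}(b,j')$ for a descendant $b$ that lies
$2^{j'}$ levels below $a'$. Then $j=\val(i)$, and the depth $i'$ of $a'$ satisfies
$i\leq i'<i+2^j$. In the second situation $2^{j'}$ divides $i'$, so $j'\leq j$ and
$i'+2^{j'}\leq i+2^j$. In both situations (\ref{bases}) gives
$B_\alpha\geq-E_{i+2^j-1}-10\sigma2^j$, and
$E_{i+2^j-1}-E_{i-2^j}=8\sigma(j+1)2^j$. Hence
$B_{\alpha'}-B_\alpha\leq19\sigma(j+1)2^j$ in all cases.
\end{proof}

The vectors $u_a$ act through a term that is common to all pieces. Let
$\rho=5+12\sup S'$ and $\cl(y)=\widehat S(\|y\|^2/\rho^2)\,y$. Then $\cl(y)=y$ for
$\|y\|\leq\rho$, $\|\cl\|\leq2\rho$ and $\|\nabla\cl\|\leq1+4\sup S'$. For a
family $v=(v_a)$ of vectors of $\R^d$, put
\[
G(x,v)=\sum_{{\rm blocks}\ X\neq y}h(X)+\frac M2\|y\|^2
-M\sum_{a\ {\rm non\mbox{-}leaf}}\widehat S([R_*=\sigma e_a])\,\ip{v_a}{\cl(y)}.
\]
The terms of the last sum have disjoint supports. Let $\widetilde z_a=z_a$ if $a$
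is visible to $\xi$ and $\|z_a\|\leq3N$, and $\widetilde z_a=0$ otherwise. Let
$\overline u_a=\E\widetilde z_a$. The visibility of $a$ is independent of $z_a$.
By the Cauchy--Schwarz and Chebyshev inequalities, the truncation changes the
mean of $z_a$ by $\calO(N/\sqrt d)$. By (\ref{score}) and Chebyshev's inequality,
an admissible node is invisible with probability at most $r$. Therefore
\begin{equation}\label{ubar}
\|\overline u_a\|\leq3\ \mbox{ for all $a$,}\qquad
\|\overline u_a-u_a\|\leq\kappa\ \mbox{ for admissible $a$.}
\end{equation}
The last term of $G(x,\overline u)$ has gradient $\calO(M/\sigma)$ with respect to
$R_*$. We fix $C_\sigma$ so that its norm is at most $\frac14$.

\begin{lemma}\label{program}
Let $\varrho=\kappa/(10\sqrt M)$. Suppose that
$P_\alpha(x,\theta^*)=P_*(x,\theta^*)$ and
\[
\|\nabla_xP_\alpha(x,\theta^*)+\nabla_xG(x,\overline u)\|\leq\varrho.
\]
Then $\alpha=\al{MAIN}(a)$ for an admissible leaf $a$.
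\end{lemma}

\begin{proof}
Let $\alpha$ be a piece of the node $a$, of depth $i$. By Lemma~\ref{fallback},
none of its tests fails. In particular, $a$ is admissible. If the written block
$X$ is not $R_*$, the gradient of $P_\alpha+G$ in that block is
$\nabla h(X-\varphi)$, so $\|X-\varphi\|\leq2\varrho$. If it is $R_*$, then
$\|\nabla h(X-\varphi)\|\leq\varrho+\frac14$, so $\|X-\varphi\|\leq1$.

In each case other than the one claimed, we exhibit a piece $\alpha'$ with
$B_{\alpha'}(x)<B_\alpha(x)$, whose tests cost no more at $x$ than those of
$\alpha$. This contradicts minimality. Only the tests of $\alpha'$ that $\alpha$
does not carry need checking.

\emph{If $\alpha=\al{ADDR}(a,j)$ with $j<\val(i)$}, take $\al{ADDR}(a,j+1)$. Since
$\val(i-2^j)=j$, its only new test is $(a,j+1)$, which passes. The inequality for
$B$ follows from (\ref{bases}).

\emph{If $\alpha=\al{MAIN}(a)$ and $a$ is not a leaf}, take $\al{SQ}(a,0)$. The new
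test $[R_*=\sigma e_a]$ passes, and $B_{\alpha'}\leq-E_i-2\sigma+1<B_\alpha$.

\emph{If $\alpha=\al{SQ}(a,j)$ with $j<k$}, take $\al{SQ}(a,j+1)$. The new test
$\tau_j$ passes. The level falls by $4$, and the $h$-terms rise by at most $2$.
The spring is unchanged if $j\geq1$, and is at most $M(4\varrho)^2\leq1$ if $j=0$.

\emph{If $\alpha=\al{SQ}(a,k)$}, then $\tau_k$ passes and all $\widehat S(\tau_j)$
equal one. Hence $\Psi_{\mathbf s}\geq\frac12$ for a string $\mathbf s$ of length
one. Take $\al{BIT}(a,\mathbf s)$. Its new tests pass, and $B$ falls by at least $2$.

\emph{If $\alpha=\al{BIT}(a,\mathbf s)$ with $\mathbf s$ of length $j<p$}, one of
the two extensions $\mathbf s'$ of length $j+1$ has
$\Psi_{\mathbf s'}\geq\Psi_{\mathbf s}$. Take $\al{BIT}(a,\mathbf s')$. The test
$[\beta_j=\mathbf s_j]$ passes, the test $4-8\Psi_{\mathbf s'}$ costs no more than
the test $4-8\Psi_{\mathbf s}$ that it replaces, and $B$ falls by at least $2$.

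\emph{If $\alpha=\al{BIT}(a,\mathbf s)$ with $\mathbf s$ of length $p$}, first
compare with $\al{SQ}(a,0)$, whose tests $\alpha$ also carries. Minimality shows
that the spring is at most $4(k+p)+2$, that is
$\|\Lambda(y)-\nor(Y_0)\|\leq\kappa$. Its gradient in $y$ thus has norm at most
$2M\kappa$. Since $\widehat S([R_*=\sigma e_a])=1$, the $y$-component of the
hypothesis gives
\[
\|y-\nabla\cl(y)^T\overline u_a\|\leq3\kappa.
\]
By (\ref{ubar}), $\|y\|<\rho$. Hence $\nabla\cl(y)=I$ and $\|y-u_a\|\leq4\kappa$,
and Lemma~\ref{decoder} yields $\|\Lambda(u_a)-\dec\|\leq17\kappa$. As the test
$4-8\Psi_{\mathbf s}$ does not fail, $\dec$ lies in a cell $\Omega$ of grid
$\mathbf s$. So $u_a\in U_\Omega$, and $\Psi_\Omega=\Psi_{\mathbf s}$ at $x$. Take
$\al{EXIT}(a,\Omega,b)$ with $b$ given by (\ref{child}). The tests
$[\beta_p=\mathbf s_p]$ and $(\theta_b^*)^2-1$ pass, and
$B_{\alpha'}\leq-E_i-3\sigma<B_\alpha$.

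\emph{If $\alpha=\al{EXIT}(a,\Omega,b)$}, take $\al{ADDR}(b,0)$. The new test $(b,0)$
passes, and $B_{\alpha'}\leq-E_i-6\sigma<B_\alpha$.
\end{proof}

\subsection{Smoothing the minimum}

We now define
\[
V(x,\theta)=-r\log Z(x,\theta),\qquad
Z=\sum_\alpha\omega_\alpha e^{-P_\alpha/r},\qquad
\omega_\alpha=\prod_{\tau\ {\rm test\ of}\ \alpha}\widehat S(\tau).
\]
A piece is \emph{present} at $x$ if all its address and local tests are at most $2$.
The other pieces contribute nothing to $Z$ near $x$. A piece is \emph{live} at
$(x,\theta)$ if none of its tests fails.

Although there are very many pieces, few matter at any one point. A given block can
make $[X=v]\leq2$ for at most one of the values $v$ against which it is tested. So
at most $(J+1)^2+1$ pieces \al{ADDR} or \al{MAIN} are present. The present working
pieces all belong to one node. They comprise at most $k+1$ pieces \al{SQ}, at most
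$2p$ pieces \al{BIT}, and the \al{EXIT} pieces of a single cell. There are at most
$|\mathcal T|$ of the latter, and at most three of them are live when
$\theta=\theta^*$. Thus \emph{the number of present pieces is polynomial, and the
number of live pieces at $(x,\theta^*)$ is moderate}. Below, $\nabla$ acts on $x$.

\begin{lemma}\label{smooth}
For all $x$, $\theta$ and $u$, the following hold.
\begin{itemize}
\item[(i)] $P_*-1\leq V\leq P_*$, and $r^{j-1}\|\nabla^jV\|$ is moderate for
$1\leq j\leq q+1$.
\item[(ii)] Let $g$ and $\Sigma$ be the mean and covariance of $\nabla P_\alpha$
when $\alpha$ is drawn among the live pieces with probability proportional to
$e^{-P_\alpha/r}$. Then $\|\nabla V-g\|\leq r$, and $\|\nabla^2V+\Sigma/r\|$ is
moderate.
\item[(iii)] For $0\leq j\leq q$, the mean of $\nabla^jV(x,\theta(\xi))$ is within
$r$ of $\nabla^jV(x,\theta^*)$, and an average of $m$ independent copies differs
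from this mean by at most $1/m$ in mean square.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $(x,\theta)$ and split $Z=Z_1+Z_2$, where $Z_1$ collects the pieces that are
live there. They have $\omega_\alpha=1$ nearby. By Lemma~\ref{fallback}, a
minimizing piece is live, so $Z_1\geq e^{-P_*/r}$. With the count of present pieces,
this gives the bounds on $V$. All $P_\alpha$ and $\omega_\alpha$ are regular in $x$.
Hence $r^j\|\nabla^jZ_1\|/Z_1$ is moderate and, by Lemma~\ref{fallback} again,
$\|\nabla^jZ_2\|/Z_1$ is at most a polynomial quantity times $e^{-1/r}$, for
$0\leq j\leq q+1$. Now $\nabla^j\log Z$ is a fixed combination of products of
tensors $\nabla^iZ/Z$ whose orders add up to $j$. This proves (i). It also shows
that replacing $Z$ by $Z_1$ changes $\nabla V$ and $\nabla^2V$ by at most $r$. The
gradient of $-r\log Z_1$ is $g$, and its Hessian is the mean of $\nabla^2P_\alpha$
minus $\Sigma/r$. This proves (ii).

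For (iii), fix $x$. The present pieces involve polynomially many scores. The partial
derivatives of their $P_\alpha$ and $\omega_\alpha$ in a score are polynomial, so the
same calculation shows that $\|\partial_{\theta_b}\nabla^jV\|$ is polynomial,
uniformly in $\theta$. By (\ref{score}),
\[
d\;\E\,\|\nabla^jV(x,\theta(\xi))-\nabla^jV(x,\theta^*)\|^2\ \mbox{ is polynomial,}
\]
which gives the first claim. Next, $P_\alpha$ is the sum, and $\omega_\alpha$ the
product, of a function of $x$ and a function of $\theta$. So, as $\theta$ varies,
$\nabla^jV(x,\theta)$ stays in the span of the symmetrized products of derivatives
of these functions of $x$, taken over the present pieces. This space has polynomial
dimension $D$. By John's theorem, its norm is within a factor $\sqrt D$ of a
Euclidean norm. The mean square error of the average is therefore at most a
polynomial quantity divided by $dm$, which is at most $1/m$.
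\end{proof}

Part (ii) is where second-order optimality enters. When several pieces compete,
their gradients may cancel, but their disagreement then creates negative curvature
of order $1/r$.

\begin{lemma}\label{hard}
There is $\Gamma=L^{C}$, with $C$ depending only on $q$, such that for small $r$ the
functions
\[
F(x,\xi)=\frac{r^q}\Gamma\Big(V(x,\theta(\xi))+G(x,\widetilde z)\Big)
\]
have the following properties. For every $u$, AS.1 and AS.3 hold,
$f(0)-\inf f\leq\frac12$, and
\begin{equation}\label{flat}
\|\nabla^jf\|\leq r^{q+1-j}\qquad(2\leq j\leq q+1).
\end{equation}
For every estimator with $m\leq N^3/12800$ samples, there is a $u$ for which its
output satisfies
\begin{equation}\label{goal}
\|\nabla f(x)\|\leq\frac{r^q}{\Gamma^2}\quad\mbox{and}\quad
\nabla^2f(x)\succeq-\frac{r^{q-1}}{\Gamma^2}I
\end{equation}
with probability less than $1/3$.
\end{lemma}

\begin{proof}
Recall that $r^qN\leq1$. The derivatives of orders $2,\ldots,q+1$ of
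$G(\cdot,\overline u)$ are moderate, and those of $G(\cdot,\widetilde z)$ are at
most $N$ times a moderate quantity. With Lemma~\ref{smooth}(i), this gives AS.1 and
(\ref{flat}) for $C$ large. At a fixed $x$, $\nabla^jG(x,\widetilde z)$ is an affine
function of a single vector $\widetilde z_a$, with linear part of moderate norm, and
$\|\widetilde z_a\|\leq3N$. With Lemma~\ref{smooth}(iii), this gives AS.3. Also
$G(0,\overline u)=0$, $G(\cdot,\overline u)\geq-6\rho M$ and
$-E_N-5\sigma-1\leq V\leq\sigma$. As $E_N/N$ is moderate, the bound on
$f(0)-\inf f$ follows.

Suppose that $x$ satisfies (\ref{goal}), and apply Lemma~\ref{smooth}(ii) and (iii)
at $\theta^*$. We obtain
\[
\|g+\nabla G(x,\overline u)\|\leq\frac1\Gamma+2r\leq\frac2\Gamma,\qquad
\Sigma\preceq\frac2\Gamma I.
\]
A minimizing piece $\alpha$ has probability at least $1/\ell$, where $\ell$ is the
number of live pieces. Hence $\|\nabla P_\alpha-g\|^2\leq\ell\|\Sigma\|\leq
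2\ell/\Gamma$. Since $\ell$ and $1/\varrho$ are moderate, the hypothesis of
Lemma~\ref{program} holds for $C$ large. So $\alpha=\al{MAIN}(a)$ for an admissible
leaf $a$. Its test $[R_{J,J}=\sigma Ne_a]$ does not fail, and $a$ can be read off
$x$ as the index of the largest coordinate of $R_{J,J}$.

Finally, the whole function $F(\cdot,\xi)$ is determined by the visible part of
$\xi$, through a rule that does not involve $u$. Indeed, a piece with score tests
$\calH(b)$ has $\omega_\alpha=0$ unless $b$ is visible, in which case these scores
are computed from vectors at visible nodes. The vector $\widetilde z_a$ also
vanishes unless $a$ is visible. An estimator thus yields a rule as in
Lemma~\ref{tree}. Its probability of achieving (\ref{goal}) is less than $1/3$ on
average over $u$, and therefore for some $u$.
\end{proof}

\subsection{Forcing a small optimality radius}

For $q\geq3$, condition (\ref{strong}) forces a gradient of order $\epsilon^q$ only
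if the radius $\delta_q$ is of order $\epsilon$. Four more variables are enough to
exclude larger radii.

\begin{lemma}\label{radius}
Let $q\geq3$. There are a constant $C_0$ and a smooth $\psi:\R^4\to\R$, with
$\psi(0)-\inf\psi\leq\frac12$ and $\|\nabla^j\psi\|\leq1$ for $2\leq j\leq q+1$,
such that for small $\epsilon$, condition (\ref{strong}) for $\psi$ with all
$\epsilon_j=\epsilon$ implies $\delta_q\leq C_0\epsilon$.
\end{lemma}

\begin{proof}
Multiplying $\psi$ by a positive constant only changes $C_0$, so we may ignore the
normalization. Write $\zeta=(\zeta_1,\zeta_2)\in\mathbb C^2$ and
$s_i=|\zeta_i|^2-1$. Let $w$ be smooth, with $w(s)=s^2$ for $s\leq1$, $w'\geq2$ on
$[1,\infty)$, and $w$ affine on $[2,\infty)$. Let $\chi$ be smooth, compactly
supported and equal to one near the torus $\mathbb T=\{s_1=s_2=0\}$. Put
\[
\psi=w(s_1)+w(s_2)+\eta\,\chi\cdot\big(s_1^{\lceil q/2\rceil}b_1+s_2^{\lceil q/2\rceil}b_2\big),
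\]
where $b_1=b_2=1$ for odd $q$, while $b_1={\rm Re}\,\zeta_1\zeta_2$ and
$b_2={\rm Im}\,\zeta_1\zeta_2$ for even $q$. This function is bounded below, and its
derivatives of each order at least two are bounded.

For $\eta=0$, every critical point off $\mathbb T$ has some $\zeta_i=0$, and hence a
Hessian eigenvalue $-4$. Near $\mathbb T$ the gradient norm is at least a constant
times ${\rm dist}(\zeta,\mathbb T)$, and it is bounded away from zero at infinity.
The added term vanishes to second order on $\mathbb T$, because $q\geq3$. So we can
fix $\eta>0$ such that $\psi\geq0$ near $\mathbb T$ and such that, for small
$\epsilon$, (\ref{sosp}) implies $\|\zeta-\zeta^*\|=\calO(\epsilon)$ for some
$\zeta^*\in\mathbb T$.

Consider the unit tangent vectors $(\pm{\rm i}\zeta_1^*,0)$ and
$(0,\pm{\rm i}\zeta_2^*)$. For one of them, say $v$, the coefficient of $t^{q+1}$ in
$\psi(\zeta^*+tv)$ is at least $\eta/2$. Indeed, the corresponding $s_i$ equals $t^2$
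along each of these lines. The coefficient is thus at least $\eta$ for odd $q$, and
takes the values $\pm\eta\,{\rm Im}\,\zeta_1^*\zeta_2^*$ and
$\pm\eta\,{\rm Re}\,\zeta_1^*\zeta_2^*$ for even $q$. Let $\zeta(t)\in\mathbb T$ be
the rotation of $\zeta^*$ by the angle $t$ in direction $v$, and let
$s=\zeta(t)-\zeta=tv+\calO(t^2+\epsilon)$. Since $\psi(\zeta+s)=0\leq\psi(\zeta)$,
Taylor's theorem gives constants $C_1$ and $t_0\leq\frac12$ such that, for
$C_1\epsilon\leq t\leq t_0$, we have $\|s\|\leq2t$ and
\[
\psi(\zeta)-T_{\psi,q}(\zeta,s)\geq\frac\eta2t^{q+1}-\calO\big(t^q(t^2+\epsilon)\big)
\geq\frac\eta4t^{q+1}.
\]
Take $t=t_0\delta_q$. Either $t<C_1\epsilon$, or (\ref{strong}) gives
$\frac\eta4(t_0\delta_q)^{q+1}\leq\epsilon\delta_q^q$. In both cases
$\delta_q=\calO(\epsilon)$.
\end{proof}

We are now in a position to prove the main result.

\begin{theorem}\label{main}
For every $q\geq2$ there are constants $C_q$ and $\epsilon_q^*>0$ such that, for the
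problems satisfying AS.1--AS.3, the tolerances (\ref{tol}) and all
$\epsilon\in(0,\epsilon_q^*]$,
\[
\frac{\epsilon^{-3q}}{\log^{C_q}(1/\epsilon)}\;\leq\;m_q(\epsilon)\;\leq\;C_q\,\epsilon^{-3q}.
\]
The lower bound holds in a dimension at most $\exp(\epsilon^{-C_q})$. For $q=2$ it
holds even if only (\ref{sosp}) is required.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{upper}. For the lower bound, take
$r=\epsilon\log^C(1/\epsilon)$, with $C$ so large that
$\epsilon\Gamma^2/r\to0$ as $\epsilon\to0$. Since $N\geq r^{-q}/2$, it is enough, by
Lemma~\ref{hard}, to show that success implies (\ref{goal}). For $q=2$ this follows
at once from (\ref{sosp}) and (\ref{tol}).

For $q\geq3$, use the sampled functions $F(x,\xi)+\psi(\zeta)$. They satisfy
AS.1--AS.3, because a block-diagonal tensor of order at least two has the largest of
the norms of its blocks. If $(x,\zeta)$ satisfies (\ref{strong}), then so do $x$ for
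$f$ and $\zeta$ for $\psi$, with the same radii. Lemma~\ref{radius} gives
$\delta\eqdef\delta_q\leq C_0\epsilon\leq r$. Apply (\ref{strong}) for $j=q$ to a
step of length $\delta$ along $-\nabla f(x)$, and then to one along a leftmost
eigenvector of $\nabla^2f(x)$, signed so that the linear term is nonpositive. By
(\ref{flat}),
\[
\|\nabla f(x)\|\,\delta\leq\epsilon\delta^q+r^{q-1}\delta^2,\qquad
-\tfrac12\lambda_{\min}(\nabla^2f(x))\,\delta^2\leq\epsilon\delta^q+r^{q-2}\delta^3.
\]
Thus $\|\nabla f(x)\|\leq(1+C_0)\epsilon r^{q-1}$ and
$\lambda_{\min}(\nabla^2f(x))\geq-2(1+C_0)\epsilon r^{q-2}$, which imply
(\ref{goal}) for small $\epsilon$.

The tree has $e^{\calO(dN)}$ nodes, and $Y_k$ has dimension at most $(d+1)^{2^k}$ with
$k=\calO(L)$. This gives the bound on the dimension.
\end{proof}

\section{Discussion of the bounds}

Theorem~\ref{main} covers every method whose knowledge of $f$ comes from the samples.
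This includes subsampled trust-region and regularization algorithms with any number
of passes over the data, and exact global minimization of a regularized sample
average. By AS.3, all the derivatives used by \al{TR$q$VR} at one \emph{given} point
can be estimated from $\calO(\epsilon^{-2q})$ samples. The further factor
$\epsilon^{-q}$ is the cost of choosing the point with the help of the data. For
$q=2$, the theorem says that $\epsilon_1^{-3}$ samples are needed, up to logarithms,
where $\epsilon_1^{-2}$ suffice under convexity \cite{Foster}.

The result has several limits. It concerns bounds that are uniform in the dimension,
and our examples are extremely large. We do not know the smallest dimension in which
the exponent $3q$ appears, nor whether the logarithmic gap can be closed. The examples
are infinitely differentiable, but their derivatives are bounded by one only for
orders $2$ to $q+1$, so further smoothness assumptions are not covered. On the
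algorithmic side, we have counted samples and not the work in Step~3, which for
$q\geq3$ is a hard global optimization problem, as in \cite{CGTda}.

We also prove nothing for $q=1$. The places where pieces compete are excluded by
their negative curvature, and an estimator that only had to make the gradient small
could stop there. Whether first-order points can be found from substantially fewer
than $\epsilon_1^{-3}$ fully known samples is left open.

\section{Conclusions}

Under AS.1--AS.3 and the tolerances (\ref{tol}), the dimension-free sample complexity
of strong approximate minimizers of any fixed order $q\geq2$ is $\epsilon^{-3q}$, up
to logarithmic factors. It is attained by a trust-region algorithm that evaluates each
sample at no more than two points. Complete knowledge of the sampled functions does
not improve the exponent.

\end{document}
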